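\documentclass[conference,letterpaper]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage{amsmath,amssymb}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{cor}{Corollary}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}

\begin{document}
\title{Polar Coded Computing:\\ The Precision Lost by Successive Cancellation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the numerical precision of coded distributed computing with polar codes. Over the reals, the successive cancellation (SC) decoder only adds and subtracts, and it has therefore been regarded as numerically stable. We show that, asymptotically, it is not. Consider $n$ workers with i.i.d.\ run-times and a polar code of fixed rate, built from the standard $2\times2$ kernel with a polynomially small reliability threshold. We prove that, with high probability, \emph{(i)} SC decoding at the first possible time loses between $n^{0.72}$ and $n^{0.726}$ bits of precision, and \emph{(ii)} under the usual scaling assumption, the loss is $n^{1-1/\mu+o(1)}$ bits. Here, $\mu$ is the scaling exponent, which Fathollahi and Mondelli related to the average execution time. Under the same assumption, if the normalized deadline exceeds the average execution time of MDS codes by $\Theta(\Delta)$, with $\Delta=n^{-\zeta}$ and $0<\zeta<1/\mu$, then at least $\Delta^{-(\mu-1)+o(1)}$ bits are still lost. Splitting the workers among shorter polar codes attains this value.
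\end{abstract}

\section{Introduction}

Coded distributed computing protects a large linear computation against slow workers. The job is cut into $k$ tasks, these are encoded into $n$ tasks, and the result is decoded from the workers that answer first \cite{lee}. The data are usually real numbers, so every answer carries a rounding error. A scheme is then judged by how long it waits, how fast it decodes, and how much it amplifies these errors.

Maximum distance separable (MDS) codes wait the least, but the classical ones are ill-conditioned, which has motivated other constructions, see e.g. \cite{fahim,frames}. Random binary codes are shown in \cite{soleymani} to be nearly optimal in time while losing only $O(\log n)$ digits. Polar codes \cite{arikan} are brought to coded computing in \cite{bartan19,pilanci,bartan23}, together with a real-valued successive cancellation (SC) decoder of complexity $O(n\log n)$. Fathollahi and Mondelli \cite{FM} prove that their normalized average execution time is within $O(n^{-1/\mu})$ of that of MDS codes, where $\mu$ is an upper bound on the scaling exponent of the binary erasure channel (BEC). This exponent is about $3.63$ \cite{HAU,MHU}.

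As for precision, the SC decoder is presented in \cite{bartan19,soleymani,bartan23} as well behaved, because it uses only additions and subtractions. We are not aware of an analysis of this point. (Quantizing the likelihoods of a binary decoder \cite{HU} is a different problem.) In this paper, we ask how many bits of precision the SC decoder loses, and we find that the answer is again governed by the scaling exponent. Our results hold for fixed-rate codes built from the standard kernel with a polynomially small reliability threshold:
\begin{itemize}
\item In Section \ref{sec:main}, we show that, at the execution time, the loss is between $n^{0.72}$ and $n^{0.726}$ bits with high probability. Under the scaling assumption of \cite{HAU}, it is $n^{1-1/\mu+o(1)}$ bits (Theorem \ref{thm:main} and Corollary \ref{cor:num}). Thus, errors grow by a stretched exponential factor for typical stragglers.
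\item In Section \ref{sec:trade}, we allow a normalized delay $\Delta=n^{-\zeta}$, with $0<\zeta<1/\mu$. Under the scaling assumption, the same code still loses $\Delta^{-(\mu-1)+o(1)}$ bits or more, and a union of shorter codes attains this exponent. Theorem \ref{thm:trade} gives the unconditional version.
\item In Section \ref{sec:growth}, we prove the lower bound behind both results. The main tool is a way of revealing part of the erasure pattern that is exactly preserved by polarization and makes the two halves of the decoder conditionally independent.
\end{itemize}

Errors multiply along the chain of unpolarized nodes visited by the decoder, much as in the inverse of a random triangular matrix \cite{VT}. The upper bound only needs a count of these nodes, which was used in \cite{latency} to bound the decoding latency. The lower bound must exclude cancellations, although all nodes see functions of the same erasure pattern and the decoder starts at a random time.

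\section{Preliminaries}

Throughout, $n=2^m$, the rate $R\in(0,1)$ is fixed, $k=\lceil nR\rceil$, and $\log$ is in base $2$. We write $c,C$ for positive constants that depend only on the fixed parameters and may change from line to line.

\subsection{Distributed Computing System Model}

As in \cite{soleymani,FM}, the run-times $T_x$ of the workers $x\in\{0,\dots,n-1\}$ are i.i.d., with
\[
\epsilon(t)\triangleq\PP(T_x>t)=e^{-\mu_{\rm s}(kt-1)},\qquad t\ge1/k .
\]
A \emph{pattern} $S\in\{0,1\}^n$ records which outputs are available ($S(x)=1$). Under $\PP_\epsilon$, its entries are i.i.d.\ and equal to $0$ with probability $\epsilon$. The pattern at time $t$ has law $\PP_{\epsilon(t)}$. The code acts on each entry of the outputs separately, so we take them to be scalars.

\subsection{Polarization and SC Decoding over the Reals}

A \emph{node} is a word $v$ over $\{-,+\}$. It has depth $|v|$, children $v-$ and $v+$, and $N_v=2^{m-|v|}$ positions, numbered from $0$. The positions $2w$ and $2w+1$ are \emph{partners} and form the \emph{pair} $w$. Nodes of depth $m$ are \emph{leaves}. A set $\mathcal I$ of $k$ information leaves holds the data, and the other leaves are frozen to $0$. A node whose children hold the vectors $c^-,c^+$ holds
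\begin{equation}\label{eq:enc}
c(2w)=c^-(w)+c^+(w),\qquad c(2w+1)=c^+(w).
\end{equation}
The root holds the exact outputs of the workers. The pattern $S$ at the root induces patterns at all nodes: $S_{v-}(w)$ is the minimum and $S_{v+}(w)$ is the maximum of $S_v(2w)$ and $S_v(2w+1)$. Under $\PP_\epsilon$, the entries of $S_v$ are i.i.d.\ with erasure probability $Z_v(\epsilon)$, where $Z_{v-}=2Z_v-Z_v^2$ and $Z_{v+}=Z_v^2$.

Each step preserves the number of ones. Hence, adding one worker changes the patterns only along one path from the root to a leaf, in one position per node. We also use the slope $\sigma_v=Z_v'/(Z_v(1-Z_v))$, which satisfies
\begin{equation}\label{eq:slope}
\sigma_{v-}=\frac{2\sigma_v}{2-Z_v},\quad \sigma_{v+}=\frac{2\sigma_v}{1+Z_v},\quad \sigma_v\le\sigma_{v\pm}\le2\sigma_v .
\end{equation}

The SC decoder at $v$ takes $y\in\mathbb R^{N_v}$ and returns a vector of the same length. An available information leaf returns its input, which is the estimate of its data. Any other leaf returns $0$. At a node that is not a leaf, let $D(w)=1$ if $(S_v(2w),S_v(2w+1))=(1,0)$, and $D(w)=0$ otherwise. The node sends
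\[
y^-(w)=y(2w)-y(2w+1)
\]
to $v-$ and receives $\hat c^-$. Then, it sends
\[
y^+(w)=\begin{cases}y(2w)-\hat c^-(w),&D(w)=1,\\ y(2w+1),&D(w)=0,\end{cases}
\]
to $v+$ and receives $\hat c^+$. Finally, it returns the encoding \eqref{eq:enc} of $\hat c^-,\hat c^+$. The unavailable entries of $y$ are dummy values and affect no output.

The decoder of \cite{bartan19} re-encodes only the values that are still unknown. To include this rule, we allow any fixed set of \emph{keeping} nodes, which return their input at the available positions. For the upper bounds only, we require that a keeping node have an information leaf below it.

A pattern is \emph{decodable} if all information leaves are available. In that case, exact inputs give exact estimates. The \emph{execution time} $T$ is the first time at which the pattern is decodable, and $S^T$ is the pattern at that time.

\begin{definition}[Precision loss]
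Let $\kappa(S)$ be the Euclidean operator norm of the linear map from the input of the root to the $k$ estimates. The precision loss is $\log\kappa(S)$ bits.
\end{definition}

If $S$ is decodable and the outputs carry independent centered errors of variance $s^2$, then the total mean squared error lies between $s^2\kappa(S)^2$ and $ns^2\kappa(S)^2$. So, our bounds apply to random errors as well as to worst-case ones.

\subsection{Scaling Exponent and Code Construction}

\begin{definition}[Bounds on the scaling exponent]\label{def:mu}
Let
\[
\chi(z)=\limsup_{j\to\infty}\frac1j\log\sum_{|v|=j}Z_v(z)(1-Z_v(z)).
\]
We call $\mu_1\ge2$ a lower bound and $\mu_2$ an upper bound on the scaling exponent if $1-1/\mu_1\le\chi(z)\le1-1/\mu_2$ for all $z\in(0,1)$.
\end{definition}

One can take $\mu_1=3.579$ \cite{HAU} and $\mu_2=3.639$ \cite{MHU}. The \emph{scaling assumption} \cite[Assumption 1]{HAU} states that there is $\mu$ such that, for all $z\in(0,1)$ and $0<z_1<z_2<1$, the number of nodes of depth $j$ with $Z_v(z)\in[z_1,z_2]$, divided by $2^{j(1-1/\mu)}$, has a limit in $(0,\infty)$. It allows $\mu_1=\mu_2=\mu$, by \eqref{eq:chain} in the appendix. The next lemma is also proved there. Its first part is a form of \cite[Lemma 1]{latency}.

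\begin{lemma}[Number of unpolarized nodes]\label{lem:count}
\emph{(a)} Fix $b>0$. Uniformly in $z$, at most $n^{1-1/\mu_2+o(1)}$ nodes of depth at most $m$ have $Z_v(z)\in[n^{-b},1-n^{-b}]$.

\emph{(b)} Fix $\theta>0$ and $1<\lambda<2^{1-1/\mu_1}$. There are $\delta,c>0$ such that, for all $z\in[\theta,1-\theta]$ and $j\ge0$, at least $c\lambda^j$ nodes of depth at most $j$ have, together with all their ancestors, erasure probability in $[\delta,1-\delta]$.
\end{lemma}

Fix $a\ge2$. Let $\epsilon^*$ be the value at which the $k$-th smallest erasure probability of a leaf equals $n^{-a}$. The code $\mathcal C(n,R,a)$ uses the $k$ best leaves for the BEC$(\epsilon^*)$, so that
\begin{equation}\label{eq:code}
\max_{i\in\mathcal I}Z_i(\epsilon^*)=n^{-a}\le\min_{i\notin\mathcal I}Z_i(\epsilon^*).
\end{equation}
For $a=10$, this is the reliability used in \cite{FM}. That paper fixes an explicit design value that guarantees it, and we take the largest such value.

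Define $\epsilon^{**}$ by $\max_{i\in\mathcal I}Z_i(\epsilon^{**})=1-1/n$. Then,
\begin{equation}\label{eq:window}
|\epsilon-(1-R)|\le n^{-1/\mu_2+o(1)}\quad\text{for }\epsilon\in[\epsilon^*,\epsilon^{**}].
\end{equation}
Indeed, apart from the leaves counted by Lemma \ref{lem:count}(a) with $b=a$, information leaves have $Z_i(\epsilon)<n^{-a}$ and frozen leaves have $Z_i(\epsilon)>1-n^{-a}$, while $\sum_iZ_i(\epsilon)=n\epsilon$.

\section{Precision Loss for Polar Codes}\label{sec:main}

Our result rests on two lemmas. The first treats a fixed time, and it is proved in Section \ref{sec:growth}.

\begin{lemma}[Loss at a fixed time]\label{lem:fixed}
Fix $a\ge2$, $\theta,\eta>0$ and $\zeta\in(0,1/\mu_1]$. Let $\epsilon\in[\theta,1-\theta]$ and $\epsilon\le\bar\epsilon\le\epsilon+2n^{-\zeta}$. Assume that $Z_i(\bar\epsilon)\ge n^{-a}$ for every frozen leaf $i$. Then, with probability at least $1-Cm^{-7}$ over $S\sim\PP_\epsilon$,
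\[
\log\kappa(S')\ge n^{\zeta(\mu_1-1)-\eta}
\]
for $S'=S$ and for every $S'$ obtained from $S$ by adding one worker.
\end{lemma}

The second passes from fixed times to the execution time, at a polylogarithmic cost. It is proved in the appendix.

\begin{lemma}[Pattern at the execution time]\label{lem:stop}
Consider $\mathcal C(n,R,a)$, and let $S^\circ$ be $S^T$ without the worker that finishes at time $T$. For every set $\mathcal B$ of patterns,
\[
\PP(S^\circ\in\mathcal B)\le Cm^6\sup_{\epsilon\in[\epsilon^*,\epsilon^{**}]}\PP_\epsilon(\mathcal B)+\frac Cn .
\]
\end{lemma}

\begin{theorem}[Loss at the execution time]\label{thm:main}
Let $\mu_1,\mu_2$ be as in Definition \ref{def:mu}. Fix $R\in(0,1)$, $a\ge2$ and $\eta>0$. For SC decoding of $\mathcal C(n,R,a)$, with probability $1-O(1/\log n)$,
\[
n^{1-1/\mu_1-\eta}\le\log\kappa(S^T)\le n^{1-1/\mu_2+\eta}.
\]
For large $n$, the upper bound holds for every decodable pattern.
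\end{theorem}

\begin{IEEEproof}
First, we prove the upper bound. Call a node \emph{mixed} if it has both frozen and information leaves below it. Neither $Z_v$ nor $1-Z_v$ more than doubles in one step. Thus, by \eqref{eq:code}, a mixed node has $n^{-a-1}\le Z_v(\epsilon^*)\le1-1/(2n)$. By Lemma \ref{lem:count}(a), there are $K\le n^{1-1/\mu_2+o(1)}$ mixed nodes.

Fix a decodable pattern. Let $\Gamma_v\ge1$ bound the absolute values returned by $v$ and by the leaves below it, when $\|y\|_\infty\le1$. If all these leaves are frozen, the values are $0$. If all are information leaves, then all positions of $v$ are available, and the decoder inverts the encoding and returns $y$. In both cases, we can take $\Gamma_v=n$. At a mixed node, $\|y^-\|_\infty\le2$ and $\|y^+\|_\infty\le3\Gamma_{v-}$, so we can take $\Gamma_v=5\Gamma_{v-}\Gamma_{v+}$. Hence, $\kappa\le\sqrt n\,(5n)^{K+1}$, as required.

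Next, we prove the lower bound. For $\epsilon\in[\epsilon^*,\epsilon^{**}]$, \eqref{eq:code} and \eqref{eq:window} allow us to apply Lemma \ref{lem:fixed} with $\bar\epsilon=\epsilon$ and $\zeta=1/\mu_1$. Let $\mathcal B$ be the set of patterns for which its conclusion fails. By Lemma \ref{lem:stop}, $\PP(S^\circ\in\mathcal B)=O(1/m)$. As $S^T$ is obtained from $S^\circ$ by adding one worker, the proof is complete.
\end{IEEEproof}

Substituting the values of $\mu_1$ and $\mu_2$ gives the following.

\begin{cor}[Value of the exponent]\label{cor:num}
In the setting of Theorem \ref{thm:main}, $n^{0.72}\le\log\kappa(S^T)\le n^{0.726}$ with probability tending to $1$. Under the scaling assumption, $\log\log\kappa(S^T)/\log n\to1-1/\mu$ in probability.
\end{cor}

\section{Trading Execution Time for Precision}\label{sec:trade}

There are two natural remedies. One is to wait for more workers. The other is to use several shorter codes, which is the partial construction of \cite{bartan19}. To compare them, let $t_\Delta$ be the deadline given by $\epsilon(t_\Delta)=1-R-\Delta$. The average execution time of an MDS code satisfies \cite[Corollary 6]{soleymani}
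\[
nT^{\rm MDS}_{\rm avg}=\frac1R-\frac{\ln(1-R)}{\mu_{\rm s}R}+O(1/n).
\]
Hence, $nt_\Delta-nT^{\rm MDS}_{\rm avg}=\Theta(\Delta)$ in the range considered below.

\begin{theorem}[Loss at a later deadline]\label{thm:trade}
Fix $R\in(0,1)$, $\eta>0$ and $\zeta\in(0,1/\mu_2)$. Let $\Delta=n^{-\zeta}$, and let $S$ be the pattern at time $t_\Delta$. The following hold with probability tending to $1$.

\emph{(i)} For $\mathcal C(n,R,a)$ with any fixed $a\ge2$, the pattern is decodable and $\log\kappa(S)\ge\Delta^{-(\mu_1-1)}n^{-\eta}$.

\emph{(ii)} For a suitable split of the workers into groups of equal size $n_0$, each using $\mathcal C(n_0,R,2/(\zeta\mu_2))$, all groups are decodable and at most $\Delta^{-(\mu_2-1)}n^{\eta}$ bits are lost.
\end{theorem}

\begin{IEEEproof}
Let $\epsilon=1-R-\Delta$. By \eqref{eq:window}, $\epsilon\le\epsilon^*\le\epsilon+2\Delta$ for large $n$. Thus, (i) follows from a union bound over $\mathcal I$ and from Lemma \ref{lem:fixed} with $\bar\epsilon=\epsilon^*$.

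For (ii), we may assume that $\zeta\mu_2+\eta/2<1$. Let $n_0$ be the smallest power of $2$ that is at least $n^{\zeta\mu_2+\eta/2}$. By \eqref{eq:window}, the design value of the short code exceeds $\epsilon$. So, each information leaf is unavailable with probability at most $n^{-2}$, and all groups are decodable with probability at least $1-1/n$. The decoder is block diagonal, and Theorem \ref{thm:main} bounds its loss by $n_0^{1-1/\mu_2+o(1)}\le\Delta^{-(\mu_2-1)}n^\eta$.
\end{IEEEproof}

Under the scaling assumption, both exponents equal $\mu-1\approx2.63$.

\section{Growth of the Errors: Proof of Lemma \ref{lem:fixed}}\label{sec:growth}

In this section, $S\sim\PP_\epsilon$, $Z_v=Z_v(\epsilon)$, $\bar Z_v=Z_v(\bar\epsilon)$, and $n$ is large.

\subsection{Rows of the Decoder}

Let $\hat c$ be the vector returned by $v$ on input $y$. Define the \emph{row} $g_v^x$ by $\langle g_v^x,y\rangle=y(x)-\hat c(x)$. It has integer entries and depends only on $S_v$. At an unavailable position $x'$, it equals $1$ if $x'=x$ and $0$ otherwise. If $v$ is keeping and $x$ is available, then $g_v^x=0$.

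In all other cases where $v$ is not a leaf, let $w$ be the pair of $x$, and write $g=g_{v+}^w$ and $f^{u}=g_{v-}^{u}$. Set $\vartheta_{2w}=1-D(w)$ and $\vartheta_{2w+1}=-D(w)$. The definition of the decoder gives
\begin{align*}
y^+(u)&=y(2u+1)+D(u)\langle f^u,y^-\rangle,\\
y(x)-\hat c(x)&=\langle g,y^+\rangle+\vartheta_x\langle f^w,y^-\rangle .
\end{align*}
Therefore, the even entries of $g_v^x$ form the vector
\begin{equation}\label{eq:h}
h=\sum_u g(u)D(u)f^u+\vartheta_xf^w,
\end{equation}
and its odd entries form $g-h$. The next lemma adapts the usual weight bound for the Plotkin construction.

\begin{lemma}[Weight of a row]\label{lem:weight}
If $g_v^x\ne0$, there is a path from $v$ to a frozen or unavailable leaf with the following properties. At each minus step, the partner of the current image of $x$ (under repeated halving) is available. If there are $l$ minus steps, then $g_v^x$ has at least $2^l$ nonzero entries.
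\end{lemma}

\begin{IEEEproof}
The claim is clear at a leaf, and we proceed by induction. If $g\neq0$, take a plus step: the vectors $h$ and $g-h$ together have at least as many nonzero entries as $g$. If $g=0$, then $w$ is available at $v+$, and $g_v^x$ consists of $\vartheta_xf^w$ and $-\vartheta_xf^w$. Thus, $f^w\ne0$ and $\vartheta_x\ne0$. As the pair $w$ has an available position, $\vartheta_x\neq0$ forces the partner of $x$ to be available. Take a minus step, which doubles the number of nonzero entries.
\end{IEEEproof}

\subsection{A Tree of Unpolarized Nodes}

Fix $\alpha>0$ with $3\mu_1\alpha<\min\{\eta,\zeta(\mu_1-1)\}$, and let $j=\lfloor\mu_1(\zeta-3\alpha)m\rfloor$. Define
\[
\ell_v=\ln\frac{\bar Z_v(1-Z_v)}{Z_v(1-\bar Z_v)}=\int_\epsilon^{\bar\epsilon}\sigma_v(z)\,{\rm d}z .
\]
By \eqref{eq:slope}, $\ell_v\le\ell_{v\pm}\le2\ell_v$. Given a constant $\delta>0$, call $v$ \emph{inner} if $|v|\le j$, $\ell_v\le n^{-\alpha}$, and the erasure probabilities of $v$ and of its ancestors lie in $[\delta,1-\delta]$. Ancestors of inner nodes are inner. A \emph{terminal} is a child of an inner node that is not inner. Inner nodes and terminals form a full binary tree $\mathcal T$, on which
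\begin{equation}\label{eq:tree}
Z_v\in[\delta^2,1-\delta^2],\qquad \ell_v\le2n^{-\alpha},\qquad N_v\ge n^\alpha .
\end{equation}

Let $t_v$ be the number of terminals at or below $v$. We claim that, for small enough $\delta$,
\begin{equation}\label{eq:many}
\min\{t_-,t_{+-}\}\ge n^{\zeta(\mu_1-1)-3\mu_1\alpha}.
\end{equation}
Apply Lemma \ref{lem:count}(b) at each of these two nodes, with $\lambda=2^{1-1/\mu_1-\alpha}$. It gives at least $c2^jn^{2\alpha-\zeta}$ descendants that meet all conditions except possibly $\ell_v\le n^{-\alpha}$. Those that violate it have $\bar Z_v-Z_v\ge cn^{-\alpha}$. Since $\sum_{|v|=l}(\bar Z_v-Z_v)=2^l(\bar\epsilon-\epsilon)$, there are at most $C2^jn^{\alpha-\zeta}$ of them. A full binary tree has more terminals than inner nodes, so \eqref{eq:many} follows.

Let $J=\lceil\sqrt m\rceil$. A row is \emph{light} if it is nonzero and has at most $2^J$ nonzero entries.

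\begin{lemma}[Light rows are rare]\label{lem:light}
For $v\in\mathcal T$ and any position $x$, $\PP(g_v^x\text{ is light})\le N_v^{-1}2^{CJ\log m}$.
\end{lemma}

\begin{IEEEproof}
At most $(m+1)^J$ leaves $i$ are reached from $v$ with at most $J$ minus steps. For each, we bound the probability that its path is the one in Lemma \ref{lem:weight}. If $\bar Z_i<n^{-a}$, then $i$ is not frozen, and it is unavailable with probability less than $n^{-a}$.

Suppose now that $\bar Z_i\ge n^{-a}$. Write $\prod_-$ and $\prod_+$ for products over the nodes $p$ from which the path takes a minus or a plus step. The partners along the path depend on disjoint parts of $S_v$, so the probability is at most $\prod_-(1-Z_p)$. The ratio $(1-Z_p)/(1-\bar Z_p)$ starts below $e^{\ell_v}$, is squared by a minus step, and does not increase in a plus step. By \eqref{eq:tree}, $\prod_-(1-Z_p)\le2\prod_-(1-\bar Z_p)$. Moreover,
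\[
1\ge1-\bar Z_i=(1-\bar Z_v)\prod\nolimits_-(1-\bar Z_p)\prod\nolimits_+(1+\bar Z_p),
\]
and $1-\bar Z_v\ge c$. It remains to bound the last product from below.

Along the path, $\bar Z_p\ge2^{-J}n^{-a}$, so $-\ln\bar Z_p\le Cm$. This quantity doubles at each plus step. Hence, each of the at most $J+1$ runs of plus steps has at most $C\log m$ steps with $-\ln\bar Z_p>1/m$. At all other plus steps, $1+\bar Z_p\ge2e^{-1/m}$. Thus, $\prod_+(1+\bar Z_p)\ge N_v2^{-CJ\log m}$.
\end{IEEEproof}

\subsection{Revealing Part of the Pattern}

The factors $g$ and $f^u$ in \eqref{eq:h} are dependent. To separate them, we generate $S_v$ in two stages. Let $z=Z_v$. First, draw i.i.d.\ \emph{labels} $\Lambda(x)\in\{0,*,1\}$ with probabilities
\begin{equation}\label{eq:labels}
\nu_0=\frac{z(1+z)}2,\quad\nu_*=z(1-z),\quad\nu_1=\frac{(1-z)(2-z)}2 .
\end{equation}
Then, replace each star by an independent fair bit. As $\nu_0+\nu_*/2=z$, the result has the law of $S_v$.

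Define labels for the children as follows. If the pair $w$ is labeled $\{*,1\}$, let $(\Lambda_-(w),\Lambda_+(w))=(*,1)$. If it is labeled $\{*,0\}$, use $(0,*)$. Otherwise, use $(S_{v-}(w),S_{v+}(w))$. A pair is \emph{free} if it has two stars and exactly one available position. Let $\mathcal F$ be generated by $\Lambda,\Lambda_-,\Lambda_+$. It determines the free pairs.

\begin{lemma}[Decoupling]\label{lem:dec}
Each of $(\Lambda_\pm,S_{v\pm})$ has the two-stage law above, with $z$ replaced by $Z_{v\pm}$. Given $\mathcal F$, the bits of $S_{v-}$ at the stars of $\Lambda_-$, the bits of $S_{v+}$ at the stars of $\Lambda_+$, and the values $D(w)$ at the free pairs are independent fair bits. Together with $\mathcal F$, they determine $S_v$.
\end{lemma}

\begin{IEEEproof}
The pairs are independent. A pair with one star passes its fair bit to exactly one child. For a pair with two stars, $\mathcal F$ reveals the sum of the bits, and if the sum is $1$, their order is a fair bit. This proves the conditional statements. The probabilities of a star in the children are
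\[
2\nu_1\nu_*=Z_{v-}(1-Z_{v-}),\qquad 2\nu_0\nu_*=Z_{v+}(1-Z_{v+}).
\]
The other two label probabilities are then fixed by the law of $S_{v\pm}$.
\end{IEEEproof}

Set $\gamma=m^{-8}$, $r=m^{24}$, $M=m^3$, $\rho=m^{-35}$ and $\beta=\frac12\log(32rM)$. Let $X$ contain each position independently with probability $\rho$, independently of everything else. Write $\|g\|_X$ for the Euclidean norm of the restriction of $g$ to $X$. For $v\in\mathcal T$, define
\[
\pi_v(\Lambda)=\max_{x:\Lambda(x)=0}\PP\big(g_v^x\text{ light or }\|g_v^x\|_X<2^{\beta+1}\,\big|\,\Lambda\big),
\]
where an empty maximum is $0$. Light rows may exist, but the labels cannot locate them.

\begin{lemma}[Light rows cannot be predicted]\label{lem:pi}
For $v\in\mathcal T$, $\EE\pi_v\le n^{-c}$.
\end{lemma}

\begin{IEEEproof}
Let $\mathsf T_\varrho$ be the noise operator that resamples each bit of $S_v$ with probability $1-\varrho$. Both values of a bit have probability at least $\delta^2$. The general hypercontractivity theorem \cite[Ch.~10]{odonnell} then states that $\|\mathsf T_\varrho F\|_2\le\|F\|_{q/(q-1)}$ for all $F$, whenever $q>2$ and $0\le\varrho\le(q-1)^{-1/2}(\delta^2)^{1/2-1/q}$. For $q$ close to $2$, we can take $\varrho=\sqrt3/2$.

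Two independent replacements of the stars disagree at a given position with probability $z(1-z)/2$. Hence, they are related by $\mathsf T_{3/4}$. For any event $\mathcal E$ determined by $S_v$,
\[
\EE\big[\PP(\mathcal E\mid\Lambda)^2\big]=\|\mathsf T_{\sqrt3/2}\mathbf 1_{\mathcal E}\|_2^2\le\PP(\mathcal E)^{1+c}.
\]
Bounding a maximum by the root of a sum of squares, and using Lemma \ref{lem:light}, we get
\[
\EE\max_x\PP(g_v^x\text{ light}\mid\Lambda)\le N_v^{-c/2}2^{CJ\log m}.
\]
This is polynomially small, by \eqref{eq:tree}. If $\Lambda(x)=0$ and $g_v^x$ is not light, then it has more than $2^J$ nonzero integer entries. By the Chernoff bound, $X$ contains at least $\rho2^{J-1}\ge4^{\beta+1}$ of them, except with probability $1/n$.
\end{IEEEproof}

\subsection{The Norms of the Rows Multiply}

Cancellations are excluded by the following consequence of Kleitman's Littlewood--Offord inequality.

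\begin{lemma}[Anti-concentration]\label{lem:LO}
Let $Y_1,\dots,Y_l$ be independent, each being a sum of fixed Euclidean vectors with independent fair signs. If $\EE\|Y_s\|^2\ge V^2>0$ for all $s$, then $\PP(\|h_0+\sum_sY_s\|<V/2)\le C/\sqrt l$ for every vector $h_0$.
\end{lemma}

\begin{IEEEproof}
Expanding gives $\EE\|Y_s\|^4\le3(\EE\|Y_s\|^2)^2$. By the Paley--Zygmund inequality, $\PP(\|Y_s\|\ge V/2)\ge3/16$. So, with probability $1-e^{-cl}$, at least $l/8$ of the $Y_s$ have norm at least $V/2$. Multiply the $Y_s$ by new fair signs, which preserves their law, and condition on the original $Y_s$. By \cite{kleitman}, if $l'$ vectors have norm at least $V/2$, then an open ball of radius $V/2$ contains at most $\binom{l'}{\lfloor l'/2\rfloor}$ of their $2^{l'}$ signed sums. The claim follows.
\end{IEEEproof}

For $v\in\mathcal T$, let $s_v$ be the number of plus steps that lead from $v$ to a terminal. Repeated squaring leaves $[\delta,1-\delta]$ after a bounded number of steps, so $s_v\le C$. Split the positions of $v$ into consecutive \emph{blocks} of size $2^{s_v}$. A position is \emph{deep} if its whole block is labeled $0$. Define
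\begin{gather*}
L_v=t_v+\beta,\qquad\varphi_v(A)=\max\{0,L_v-\log\max\{A,1\}\},\\
\Phi_v(\Lambda)=\max_{x\text{ deep}}\EE\big[\varphi_v(\|g_v^x\|_X)\mid\Lambda\big].
\end{gather*}
Thus, $\varphi_v$ is non-increasing, takes values in $[0,L_v]$, and measures by how many bits a norm falls short of $2^{L_v}$.

\begin{lemma}[Growth of the rows]\label{lem:grow}
For $v\in\mathcal T$, $\EE\Phi_v\le C\gamma m\,t_v$.
\end{lemma}

\begin{IEEEproof}
At a terminal, $\Phi_v\le L_v\pi_v$, so $\EE\Phi_v\le\gamma L_v$. We will show that, at an inner node,
\begin{equation}\label{eq:rec}
\EE\Phi_v\le(1+\gamma)(\EE\Phi_{v-}+\EE\Phi_{v+})+C\gamma L_v .
\end{equation}
This suffices, since $(1+\gamma)^m\le2$ and the sum of $L_p$ over the nodes $p\in\mathcal T$ at or below $v$ is at most $(m+1+2\beta)t_v$.

\emph{Step 1: finding fair bits.} Call a pair $u$ a \emph{link} if it is free and $u$ is deep for $\Lambda_-$. Given $S_{v+}$, the pairs are independent. Those unavailable at $v+$ have $\Lambda_-=0$. Each of the others is free with probability at least $\nu_*^2/2$, and then it also has $\Lambda_-=0$. Hence, each available position of $v+$ is a link with probability at least $c$, independently for positions in distinct blocks of $v-$.

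For each row of $v+$, sort its nonzero entries at available positions by decreasing absolute value. Cut the list into consecutive batches of size $M$, and discard an incomplete last batch. A batch meets at least $m^2$ blocks. Therefore, the event $\mathcal G$ that every batch of every row contains a link has probability at least $1-n^2e^{-cm^2}$.

\emph{Step 2: the plus child.} Condition on $\mathcal F$ and fix a deep $x$. Its pair $w$ is deep for $\Lambda_+$, and $D(w)=0$. We use the notation of \eqref{eq:h}. Let $g_1\ge g_2\ge\cdots$ be the absolute values of $g$ at available positions, padded with zeros, and let $A^2=\sum_{l>rM}g_l^2$. If $g$ is not light, then $A\ge1$. A random set of density $\rho$ avoids $w$ and the $rM$ largest entries with probability at least $1-2\gamma$. In that case, the restriction of $g$ has norm at most $A$. By Lemma \ref{lem:dec},
\begin{equation}\label{eq:plus}
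\EE[\varphi_{v+}(A)\mid\mathcal F]\le\Phi_{v+}(\Lambda_+)+2\gamma L_v .
\end{equation}

Suppose that $\mathcal G$ holds and $g$ is not light. Take the first link of each batch of $g$, and deal these links cyclically into sets $W_1,\dots,W_r$. Then, for each $s$,
\begin{equation}\label{eq:mass}
A_s^2\triangleq\sum_{u\in W_s}g(u)^2\ge\sum_{l\ge1}g_{lrM}^2\ge\frac{A^2}{rM}.
\end{equation}

\emph{Step 3: the minus child.} Let $X'=\{u:2u\in X\}$, which has density $\rho$, and note that $\|g_v^x\|_X\ge\|h\|_{X'}$. Put the weights $g(u)^2/A_s^2$ on $W_s$. Let $F_s$ and $O_s$ be the weighted averages of $\varphi_{v-}(\|f^u\|_{X'})$ and of $\mathbf 1\{\|f^u\|_{X'}<1\}$. Let $F$ and $O$ be their means over $s$, set to $0$ if the $W_s$ are not defined.

The sets and the weights are determined by $\mathcal F$ and $S_{v+}$, and links are deep for $\Lambda_-$. Thus, Lemma \ref{lem:dec} gives
\begin{equation}\label{eq:minus}
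\EE[F\mid\mathcal F]\le\Phi_{v-}(\Lambda_-),\qquad\EE[O\mid\mathcal F]\le\pi_{v-}(\Lambda_-).
\end{equation}
By Markov's inequality, at least $\gamma r/2$ indices have $F_s\le(1+\gamma)F$. If $O\le\gamma/8$, at least $\gamma r/4$ of these also have $O_s\le1/2$. For such an index, Jensen's inequality gives
\begin{equation}\label{eq:var}
\sum_{u\in W_s}\frac{g(u)^2}{A_s^2}\|f^u\|_{X'}^2\ge4^{L_{v-}-F_s}-O_s\ge\frac12\,4^{L_{v-}-F_s},
\end{equation}
where we used $F_s\le L_{v-}$.

\emph{Step 4: combining the children.} Condition also on $S_{v-}$, $S_{v+}$, $X$ and the values of $D$ outside $\bigcup_sW_s$. By \eqref{eq:h}, $h=h_0+\sum_sY_s$, where $h_0$ is fixed and
\[
Y_s=\sum_{u\in W_s}\big(D(u)-\tfrac12\big)g(u)f^u .
\]
These $D(u)$ are independent fair bits. Suppose that $\mathcal G$ holds, $g$ is not light, and $O\le\gamma/8$. By \eqref{eq:mass} and \eqref{eq:var}, at least $\gamma r/4=\gamma^{-2}/4$ indices satisfy
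\[
\EE\|Y_s\|_{X'}^2\ge\frac{A^2}{8rM}\,4^{L_{v-}-(1+\gamma)F}.
\]
Apply Lemma \ref{lem:LO} to them, conditioning on the other $Y_s$. With probability at least $1-C\gamma$,
\[
\log\|h\|_{X'}\ge\log A+L_{v-}-(1+\gamma)F-\beta .
\]
As $A\ge1$ and $L_v=L_{v-}+L_{v+}-\beta$, this implies
\[
\varphi_v(\|g_v^x\|_X)\le\varphi_{v+}(A)+(1+\gamma)F .
\]

In all remaining cases, we use $\varphi_v\le L_v$. By \eqref{eq:plus} and \eqref{eq:minus}, $\EE[\varphi_v(\|g_v^x\|_X)\mid\mathcal F]$ is at most
\begin{multline*}
\Phi_{v+}(\Lambda_+)+(1+\gamma)\Phi_{v-}(\Lambda_-)\\
+L_v\Big(C\gamma+\PP(\mathcal G^c\mid\mathcal F)+\pi_{v+}(\Lambda_+)+\frac8\gamma\pi_{v-}(\Lambda_-)\Big).
\end{multline*}
This bound does not depend on $x$. Take its expectation given $\Lambda$, maximize over $x$, and average over $\Lambda$. Lemmas \ref{lem:dec} and \ref{lem:pi} then yield \eqref{eq:rec}.
\end{IEEEproof}

\subsection{From Rows to Estimates}

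\begin{IEEEproof}[Proof of Lemma \ref{lem:fixed}]
Let $v^*$ consist of $\lfloor m/2\rfloor$ plus signs. Since $\bar Z_{v^*}\le e^{-c\sqrt n}$, no leaf below $v^*$ is frozen. Also, with probability at least $1-1/n$, all its positions are available. In that case, the input of $v^*$ is the encoding of the estimates below it, so each of its entries is a sum of distinct estimates.

Let $p$ be the root or the node $+$. Call a pair $w$ of $p$ a \emph{witness} if
\[
w\equiv-1\ \ ({\rm mod}\ N_{p+}/N_{v^*}),\quad D(w)=1,\quad\|g_{p-}^w\|\ge2^{t_{p-}/2}.
\]
By the first two conditions, $w$ and its images are odd and available until $v^*$ is reached. So, the value
\[
y^+(w)=y(2w+1)+\langle g_{p-}^w,y^-\rangle
\]
is passed unchanged to $v^*$. Give $p$ the input whose even entries are $g_{p-}^w/\|g_{p-}^w\|$ and whose odd entries vanish. If $p=+$, this is done by repeating each entry twice at the root, which gives a vector of norm $\sqrt2$. Then, a sum of at most $n$ estimates equals $\|g_{p-}^w\|$. Hence, a witness implies
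\begin{equation}\label{eq:wit}
\kappa\ge2^{t_{p-}/2}/\sqrt{2n}.
\end{equation}

Generate labels at $p$, and split its pairs into two halves. In each half, pick the first $w$ that satisfies the congruence and whose block in $p-$ consists of pairs labeled $(1,0)$. There are at least $\sqrt n/2$ candidates in distinct blocks, so such a $w$ exists with probability $1-e^{-c\sqrt n}$. It is determined by $\mathcal F$ and deep for $\Lambda_-$. By Lemmas \ref{lem:dec} and \ref{lem:grow} and Markov's inequality, it is a witness except with probability $C\gamma m=Cm^{-7}$.

We thus have two witnesses for each choice of $p$. Adding a worker changes at most one of $S_-$ and $S_{+-}$, and at most one pair of each $p$. Therefore, one witness survives. The claim follows from \eqref{eq:wit}, \eqref{eq:many} and the choice of $\alpha$.
\end{IEEEproof}

\section{Conclusion}

For polar codes with the standard kernel and a polynomially small reliability threshold, we have shown that SC decoding at the execution time loses between $n^{0.72}$ and $n^{0.726}$ bits with high probability. Under the scaling assumption, the exponent is $1-1/\mu$. In contrast, random binary codes lose $O(\log n)$ bits \cite{soleymani}. Our results are asymptotic, and they do not conflict with the experiments at moderate lengths in \cite{bartan19}. They also concern the decoder rather than the code. We leave open the precision of least-squares decoding, of SC decoders that average the two outputs of a pair, and of codes with large kernels.

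\appendix

\begin{IEEEproof}[Proof of Lemma \ref{lem:count}]
Fix $0<\omega\le1/4$ and $\theta>0$ with $\theta^\omega\le1/10$. (In part (b), we are free to decrease $\theta$.) Let $\psi(z)=\min\{z,1-z\}^\omega$ and $\Psi_j(z)=\sum_{|v|=j}\psi(Z_v(z))$. Let $K_j(z)$ count the nodes of depth $j$ with $Z_v(z)\in(\theta,1-\theta)$. We have $\Psi_1\le4\psi$ everywhere, and $\Psi_1\le(\theta^\omega+2^\omega)\psi\le1.3\,\psi$ outside $(\theta,1-\theta)$. Splitting each path at its last visit to this interval gives
\begin{equation}\label{eq:chain}
\begin{split}
\frac\theta2K_j&\le\sum_{|v|=j}Z_v(1-Z_v)\le\Psi_j\\
&\le1.3^j+2\sum_{l\le j}1.3^{j-l}K_l .
\end{split}
\end{equation}
Since $2^{\chi(z)}\ge\sqrt2>1.3$, both $K_j(z)$ and $\Psi_j(z)$ have upper exponential growth rate $2^{\chi(z)}$.

(a) Let $\lambda>2^{1-1/\mu_2}$. Each $z\in(0,1)$ has an $l\ge1$ with $\Psi_l(z)<\lambda^l\psi(z)$, and $l=1$ works outside $(\theta,1-\theta)$. The condition is open in $z$. By compactness of $[\theta,1-\theta]$, we can take $l\le l_0$ for a constant $l_0$. From $\Psi_j(z)=\sum_{|v|=l}\Psi_{j-l}(Z_v(z))$, induction gives $\Psi_j\le4^{l_0}\lambda^j\psi$ for all $j$. So, the number of nodes in question is at most $Cn^{b\omega}\lambda^m$. Now take $\omega$ small and $\lambda$ close to $2^{1-1/\mu_2}$.

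(b) Each $z\in[\theta,1-\theta]$ has an $l\ge1$ with $K_l(z)\ge\lambda^l$. This condition is also open, so again $l\le l_0$. A path of at most $l_0$ steps from $[\theta,1-\theta]$ stays in $[\delta,1-\delta]$, with $\delta=\theta^{2^{l_0}}$. By induction on $j$, restarting from the $K_l(z)$ nodes, the count is at least $\lambda^{j-l_0}$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma \ref{lem:stop}]
Let $\epsilon\in[\epsilon^*,\epsilon^{**})$ and $d=\epsilon^{**}-\epsilon$. By \eqref{eq:window}, these values of $\epsilon$ are bounded away from $0$ and $1$. Let $\mathcal I_\epsilon$ be the set of $i\in\mathcal I$ with $Z_i(\epsilon)\ge n^{-2}$.

First, we show that
\begin{equation}\label{eq:sl}
\sigma_i(\epsilon)\le Cm^2/d\qquad\text{for }i\in\mathcal I_\epsilon .
\end{equation}
Use the coordinate $\xi(z)=-\ln(-\ln z)$. In it, a plus step is a translation. With $q=1-z$, a minus step has derivative
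\[
H(q)=\frac{2q\ln(1-q)}{(1+q)\ln(1-q^2)} .
\]
The function
\[
Q(q)=1+\frac q{\ln(1-q)}=\int_0^1\big(1-(1-q)^s\big)\,{\rm d}s
\]
is nonnegative and convex, and it vanishes at $0$. Hence, $Q(q^2)\le qQ(q)$, and differentiation gives
\[
q(1-q^2)\frac{H'(q)}{H(q)}=2Q(q^2)-(1+q)Q(q)\le0 .
\]
Thus, both steps are increasing and convex in the coordinate $\xi$, and $\xi(Z_i(\epsilon))$ is a convex function of $\xi(\epsilon)$. Between $\epsilon$ and $\epsilon^{**}$, it grows by at most $\xi(1-1/n)-\xi(n^{-2})\le Cm$. So, its derivative with respect to $\epsilon$, namely $Z_i'/(Z_i\ln(1/Z_i))$, is at most $Cm/d$. As $\ln(1/Z_i)\le Cm(1-Z_i)$, \eqref{eq:sl} follows.

Next, let $\mathcal N_i$ be the number of unavailable workers whose arrival would turn the leaf $i$ from unavailable to available. We show that
\begin{equation}\label{eq:piv}
\PP_\epsilon(\mathcal N_i>m^5/d)\le2e^{-cm^2}\qquad\text{for }i\in\mathcal I_\epsilon .
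\end{equation}
For $v$ on the path to $i$, let $\mathcal N_v$ be the same count for one position of $v$, conditioned on that position being unavailable. At the root, it equals $1$. The variable $\mathcal N_{v+}$ is a sum of two independent copies of $\mathcal N_v$. The variable $\mathcal N_{v-}$ is a copy of $\mathcal N_v$ with probability $q_v=2(1-Z_v)/(2-Z_v)$, and $0$ otherwise. It follows that $\EE\mathcal N_v=\epsilon Z_v'/Z_v\le\sigma_v\le\sigma_i$, by \eqref{eq:slope}.

Let $s=1/(4m\sigma_i)\le1$ and $G_v=\EE e^{s\mathcal N_v}-1$. Then, $G_{v+}=2G_v(1+G_v/2)$ and $G_{v-}=q_vG_v$. By induction along the path,
\[
G_v\le2s\,\EE\mathcal N_v\Big(1+\frac1{2m}\Big)^{|v|}\le\frac1m .
\]
Markov's inequality and \eqref{eq:sl} now give \eqref{eq:piv}.

Finally, the variables $U_x=\epsilon(T_x)$ are i.i.d.\ and uniform on $(0,1)$. The leaf $i$ is available at time $t$ exactly when $\epsilon(t)\le\tau_i$, where $\tau_i$ is one of the $U_x$ and has distribution function $Z_i$. Also, $\epsilon(T)=\min_{i\in\mathcal I}\tau_i$. Each of the following events has probability at most $1/n$:
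\begin{itemize}
\item $\epsilon(T)<\epsilon^*$;
\item $\epsilon(T)>\epsilon^{**}$;
\item some $U_x$ lies in $(\epsilon^{**}-n^{-2},\epsilon^{**}]$;
\item some leaf has $Z_i(\tau_i)<n^{-2}$.
\end{itemize}

Let $\mathcal A_i$ be the set of patterns in which $i$ is the only unavailable information leaf. These sets are disjoint. If $\epsilon(T)=\tau_i$, then $S^\circ\in\mathcal A_i$, since one worker changes one leaf. We sum over the identity $x$ of the last worker and condition on $U_x$, as in the Margulis--Russo formula. This gives
\[
\PP(S^\circ\in\mathcal B)\le\frac4n+\int\sum_{i\in\mathcal I_\epsilon}\EE_\epsilon\big[\mathcal N_i\mathbf 1_{\mathcal A_i\cap\mathcal B}\big]\frac{{\rm d}\epsilon}\epsilon ,
\]
where the integral is over $[\epsilon^*,\epsilon^{**}-n^{-2}]$. By \eqref{eq:piv}, the sum is at most $m^5\PP_\epsilon(\mathcal B)/d+2n^2e^{-cm^2}$. Since $\int{\rm d}\epsilon/d\le2\ln n$, the lemma follows.
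\end{IEEEproof}

\end{document}
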